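# On the Order of the Cyclic Groups Needed to Approximate the Master Equality Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Master Equality Polyhedron $K(n,r)$ is the convex hull of the nonnegative integer solutions of one equation with right-hand side $r$, in which every nonzero integer in $[-n,n]$ occurs as a coefficient. Reducing the equation modulo $N$ gives a cyclic group relaxation. For $0<r\le n$, we determine the order of magnitude of $N$ at which the resulting cuts can replace the facets of $K(n,r)$.

Our main result is a threshold at $n^{3/2}$. For every objective with a finite optimum, one group of order $O(\varepsilon^{-2}n^{3/2})$, chosen to suit the objective, closes a fraction $1-\varepsilon$ of the integrality gap. Conversely, for fixed $\varepsilon$, large $n$ and every $0<r\le n$, there is an objective for which all groups of order up to a constant times $\varepsilon^{15/2}n^{3/2}$, taken together, close at most a fraction $\varepsilon$.

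An exact description has a different threshold. For large $n$ and every $0<r\le n$, groups of order up to $\Theta(n^2)$ are necessary and sufficient.

## 1 Introduction

Let $n$ and $r$ be integers with $0<r\le n$, and let $I=\{k\in\mathbb Z: 0<|k|\le n\}$. The Master Equality Polyhedron (MEP) is

$$K(n,r)=conv\left\{z\in\mathbb Z_+^I:\ \ell(z)=r\right\},\qquad\text{where } \ell(z)=\sum_{k\in I}kz_k. \tag{1}$$

Dash, Fukasawa and Günlük [6], who attribute its definition to Uchoa, characterized its facets. They presented it as a generalization of Gomory's Master Cyclic Group Polyhedron [11], which for $N\nmid r$ is

$$P(N,r)=conv\left\{x\in\mathbb Z_+^{N-1}:\ \sum_{i=1}^{N-1}ix_i\equiv r \pmod N\right\}. \tag{2}$$

A nontrivial facet $\pi x\ge1$ of $P(N,r)$, extended by $\pi_0=0$, gives the valid inequality

$$\sum_{k\in I}\pi_{k \bmod N}\,z_k\ge 1 \tag{3}$$

for $K(n,r)$. We call (3) a *group cut of order $N$*.

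For $n\ge 9$ and $r\le n-2$, some facets of $K(n,r)$ cannot be lifted from $P(n,r)$ [6, Theorem 4.3]. That comparison fixes the order of the group at $n$. The facets used to prove it are mixed-integer rounding inequalities, which are group cuts of other orders. We therefore let the order vary and ask how large the groups must be before their cuts are about as strong as the facets of MEP.

We measure strength by the fraction of the integrality gap that is closed, and show that the answer is $n^{3/2}$. For any objective with a finite optimum, the cuts of a single order $N=O(\varepsilon^{-2}n^{3/2})$ leave at most a fraction $\varepsilon$ of the gap. In the worst case, the cuts of all orders up to $o(n^{3/2})$ together close only a vanishing fraction. Thus the same exponent governs closing one percent and closing ninety-nine percent of the gap. We also show that an exact description of $K(n,r)$ requires orders up to $\Theta(n^2)$. Once $n$ is large, both lower bounds hold for every $r$ with $0<r\le n$.

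The closest earlier work concerns group relaxations with Lagrange multipliers, studied by Fisher and Shapiro [10]. Bell [2] and Bell and Shapiro [3] proved that, for a bounded integer program, passing to larger groups eventually closes the duality gap. Our upper bound for an exact description is a quantitative statement of this kind, and it follows quickly from Gomory's periodicity argument. Aráoz, Evans, Gomory and Johnson [1] relate group facets to knapsack facets when all coefficients are positive. In that case the modulus $r+1$ is enough, so the behavior found here is caused by the negative coefficients. The gap closed by group relaxations has been measured computationally in [8, 9]. We know of no earlier result that determines the order needed to close a prescribed fraction of it.

The proof of the $n^{3/2}$ upper bound uses the principle that a finite abelian group whose diameter is much larger than the square root of its order resembles a circle. For symmetric generating sets, far more general results of this type are due to Benjamini, Finucane and Tessera [4] and to Breuillard and Tointon [5]. We need a directed version, which we derive from Gomory's bound on irreducible points [11]. We also use the proximity argument of Eisenbrand and Weismantel [7].

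Section 2 sets up the group relaxations. Sections 3 and 4 prove the upper and lower bounds of order $n^{3/2}$. Section 5 treats exact descriptions, and Section 6 lists some remaining questions. We have not tried to optimize constants.

## 2 Group relaxations of $K(n,r)$

Throughout the paper, $0<r\le n$. We call the elements of $I$ *items*, regard $z\in\mathbb Z_+^I$ as a multiset of items, and write $e_k$ for the unit vector of item $k$. Let $LK(n,r)=\{z\in\mathbb R_+^I:\ell(z)=r\}$. For an integer $N\ge1$, define

$$S_N=\{z\in\mathbb Z_+^I:\ \ell(z)\equiv r \pmod N\},\qquad G_N=conv(S_N)\cap LK(n,r),$$

and let $G_{\le N}$ be the intersection of $G_1,\dots,G_N$. The set $S_N$ is the sum of a finite set and $N\mathbb Z_+^I$. Hence $conv(S_N)$ is a polyhedron with recession cone $\mathbb R_+^I$.

The following is a form of Gomory's theorem on master polyhedra [11].

**Lemma 2.1** *$G_N$ consists of the points of $LK(n,r)$ that satisfy all group cuts of order $N$.*

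**Proof.** If $N\mid r$, there are no cuts and $conv(S_N)=\mathbb R^I_+$. Otherwise, define $x(z)$ by $x_i(z)=\sum_{k\equiv i}z_k$ for $0<i<N$. A point $z\ge0$ satisfies all the cuts if and only if $x(z)\in P(N,r)$. This holds for all $z\in conv(S_N)$.

Conversely, $conv(S_N)$ is described by nonnegativity constraints and inequalities $cz\ge1$ with $c\ge0$. Given such an inequality, put $\pi'_i=\min(\{1\}\cup\{c_k:k\equiv i\})$. An integer solution of (2) either uses an index with $\pi_i'=1$ or comes from a point of $S_N$ of the same cost. So $\pi'x\ge1$ is valid for $P(N,r)$. Therefore $z\ge 0$ and $x(z)\in P(N,r)$ imply $cz\ge\pi'x(z)\ge1$. ∎

An *objective* is a vector $c\in\mathbb R^I$ such that $cz$ is bounded below on $LK(n,r)$. We denote its minima over $LK(n,r)$, $G_N$, $G_{\le N}$ and $K(n,r)$ by

$$LP(c)\ \le\ GR_N(c)\ \le\ GR_{\le N}(c)\ \le\ IP(c).$$

Adding a multiple of $\ell$ to $c$ shifts all four values equally. Choose $a>0$ minimizing $c_a/a$, and subtract $(c_a/a)\ell$ from $c$. Then $c_a=0$ and $c_k\ge0$ for $k>0$. Since $je_a+ae_{-j}$ is a ray of $LK(n,r)$, we also have $c_{-j}\ge0$ for $j>0$. After scaling, we obtain the following.

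**Observation 2.2** *When bounding the fraction of the gap closed for an objective with $IP(c)>LP(c)$, we may assume that $c$ is* normalized: *$c\ge0$, $c_a=0$ for some $a>0$, $LP(c)=0$ and $IP(c)=1$.*

For a normalized objective, define $\sigma$, $b$ and $f$ by

$$\sigma=\min_{j>0}\frac{c_{-j}}{j}=\frac{c_{-b}}{b},\qquad f(s)=\min\{cz: z\in\mathbb Z_+^I,\ \ell(z)=s\}\quad(s\in\mathbb Z).$$

The function $f$ is subadditive and $f(r)=1$. Moreover, $c_k+\mu k\ge0$ for all $k\in I$ and all $\mu\in[0,\sigma]$.

**Observation 2.3** *Let $\mu,\beta\in\mathbb R$. If $cz+\mu tN\ge\beta$ whenever $z\in\mathbb Z_+^I$, $t\in\mathbb Z$ and $\ell(z)=r+tN$, then $GR_N(c)\ge\beta$.*

Indeed, the inequality $cz+\mu(\ell(z)-r)\ge\beta$ is then valid for $conv(S_N)$.

**Lemma 2.4** *If $c$ is normalized, $\sigma>0$ and $N\ge2(r+1/\sigma)$, then $GR_N(c)=1$.*

**Proof.** Apply Observation 2.3 with $\mu=\sigma/2$. If $t=0$, then $cz\ge1$. If $t\ge1$, then $\mu tN\ge1$. If $t\le-1$, then $cz\ge-\sigma\ell(z)=\sigma(|t|N-r)$, so $cz+\mu tN\ge\sigma(N/2-r)\ge1$. ∎

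## 3 Approximating $K(n,r)$ with groups of order $O(n^{3/2})$

This section proves the following result.

**Theorem 3.1** *Let $0<r\le n$ and $0<\varepsilon<1$. For every objective $c$ there is an integer $N\le 3\cdot10^7\,\varepsilon^{-2}n^{3/2}$ such that*

$$GR_N(c)-LP(c)\ \ge\ (1-\varepsilon)\,\big(IP(c)-LP(c)\big).$$

The minimum of $c$ over the Minkowski sum $(1-\varepsilon)K(n,r)+\varepsilon LK(n,r)$ is $(1-\varepsilon)IP(c)+\varepsilon LP(c)$. The theorem therefore has a polyhedral consequence.

**Corollary 3.2** *If $0<r\le n$, $0<\varepsilon<1$ and $N\ge3\cdot10^7\,\varepsilon^{-2}n^{3/2}$, then*

$$K(n,r)\subseteq G_{\le N}\subseteq(1-\varepsilon)K(n,r)+\varepsilon LK(n,r).$$

The proof separates out the items of very small cost. If these generate their subgroup of $\mathbb Z/a\mathbb Z$ in $O(\sqrt n)$ steps, the modulus $a$ works. Otherwise they can be lifted to a planar lattice, and we find a suitable modulus by examining a polygon.

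### 3.1 Abelian groups of large diameter

**Lemma 3.3** *Let $X$ generate a finite abelian group $A$, and let $h$ be a positive integer with $h^2\ge|A|$. Then at least one of the following holds.*

*(i) Every element of $A$ is a sum of at most $12h$ elements of $X$, with repetitions allowed.*

*(ii) There is a nontrivial character $\chi$ of $A$ such that, for every $x\in X$, we have $\chi(x)=e^{2\pi i\theta}$ with $|\theta|\le288/h$.*

**Proof.** Let $B_j$ be the set of sums of at most $j$ elements of $X$, and let $d$ be the least integer with $B_d=A$. Suppose $d>12h$. Increasing $h$ only strengthens (ii), so we may assume $12h<d\le24h$.

We first show that $|B_{3h}|\ge|A|/24$. Represent each element of $A$ by the vector $y\in\mathbb Z_+^X$ of least size $|y|=\sum_xy_x$, breaking ties lexicographically. Let $Y$ be the set of these vectors. The order used to choose them is invariant under translation, so $y\in Y$ and $0\le y'\le y$ imply $y'\in Y$ for integral $y'$. As in [11], it follows that

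$$\prod_{x\in X}(1+y_x)\le|A|\le h^2\qquad\text{for all }y\in Y.$$

Thus no $y\in Y$ splits into two parts with disjoint supports, each of size at least $h$.

Let $y\in Y$ with $|y|\ge3h$. List the coordinates in any order, and let $u$ be the first at which the running sum reaches $h$. The coordinates before $u$ sum to less than $h$, and so do those after $u$. Hence $y_u>h$. This in turn implies that all the other coordinates together sum to less than $h$.

Subtract a multiple of $h$ from $y_u$ to bring it into $[h,2h)$. The result lies in $Y$ and has size less than $3h$. It determines $u$, which is its only coordinate of value at least $h$. Since $y_u\le24h$, it has at most 23 preimages. Therefore $|A|\le24|B_{3h}|$.

Now choose $j$ with $3h\le j<4h$ and $|B_{j+1}|-|B_j|\le|A|/h$. Put $B=B_j$ and $\widehat B(\chi)=\sum_{x\in B}\chi(x)$. As $3j<d$, some $g\in A$ lies outside $B+B+B$, and so $\sum_\chi\widehat B(\chi)^3\overline{\chi(g)}=0$. By Parseval's identity,

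$$|B|^3\le\sum_{\chi\ne1}|\widehat B(\chi)|^3\le|A|\,|B|\,\max_{\chi\ne1}|\widehat B(\chi)|.$$

Some nontrivial $\chi$ therefore has $|\widehat B(\chi)|\ge|A|/576$. For $x\in X$,

$$|1-\chi(x)|\,|\widehat B(\chi)|\le2\,|(B+x)\setminus B|\le2|A|/h.$$

Hence $|1-\chi(x)|\le1152/h$. Since $|1-e^{2\pi i\theta}|\ge4|\theta|$ for $|\theta|\le1/2$, (ii) follows. ∎

### 3.2 Cheap items and their lifting to the plane

For the rest of Section 3, fix a normalized objective $c$ and set

$$\delta=\frac{\varepsilon}{16},\qquad H=4000\sqrt n,\qquad R=\frac{Hn}{\delta},\qquad \zeta=\frac{\delta}{R},\qquad N_0=\frac{24}{\zeta}. \tag{4}$$

Note that $N_0+2n\le3\cdot10^7\varepsilon^{-2}n^{3/2}$. If $\sigma\ge\zeta$, Lemma 2.4 gives an $N\le N_0$ with $GR_N(c)=1$. We therefore assume that

$$\sigma<\zeta. \tag{5}$$

Call an item $k$ *cheap* if $c_k\le|k|/R$, and *expensive* otherwise. Let $C$ be the set of cheap items. It contains $a$ and $-b$, and each of its members costs at most $\delta/H$. We write $z=z'+z''$ for the decomposition of $z$ into its cheap and expensive parts.

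Let $A$ be the subgroup of $\mathbb Z/a\mathbb Z$ generated by the residues of the cheap items. Apply Lemma 3.3 to these residues with $h=\lceil288\sqrt n\,\rceil$, noting that $12h\le H$.

**Lemma 3.4** *If alternative (i) holds, then $GR_a(c)\ge1-3\delta$.*

**Proof.** Let $z\in S_a$ with $cz<1$. Then $|\ell(z'')|\le R\,cz''<R$. Put $s=r-\ell(z'')$. Since $s\equiv\ell(z')\pmod a$, its residue lies in $A$.

Let $j\ge0$ be the least integer with $s+jb\ge Hn$. Then $jb\le Hn+R+n\le2R$. The residue of $s+jb$ also lies in $A$, so it is represented by at most $H$ cheap items. Their sum is at most $Hn$, and we can raise it to exactly $s+jb$ by adding copies of $a$. Adding $j$ copies of $-b$ now gives

$$f(s)\le\delta+\sigma jb\le3\delta.$$

Hence $1=f(r)\le cz''+f(s)\le cz+3\delta$. Apply Observation 2.3 with $\mu=0$. ∎

From now on we assume that alternative (ii) holds. For $k\in C$, write $\chi(k\bmod a)=e^{2\pi i\theta_k}$ with $|\theta_k|$ least possible. The numbers $\theta_k$ are rational and not all zero. They satisfy $|\theta_k|\le n^{-1/2}$ and $\theta_a=0$. Define

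$$p_k=(k,\theta_k),\qquad \Gamma=\sum_{k\in C}\mathbb Z\,p_k,\qquad\Sigma=\sum_{k\in C}\mathbb Z_+p_k.$$

Then $\Gamma$ is a lattice of rank two. We write $Q_1$ for the first coordinate of a point $Q$.

Since $\chi$ is a character, a point of $\Gamma$ with first coordinate zero has an integral second coordinate. Applying this to $U_1Q-Q_1U$ shows that $\det(U,Q)\in\mathbb Z$ for all $U,Q\in\Gamma$. Consequently

$$\det\Gamma\ge1,\qquad\text{and}\qquad|\det(p_j,p_k)|\le2\sqrt n\quad\text{for all } j,k\in C. \tag{6}$$

Define the possibly unbounded polygon $D$ and its support function by

$$D=\{g\in\mathbb R^2:\ g\cdot p_k\le c_k\ \ \forall k\in C\},\qquad\varphi(Q)=\sup_{g\in D}g\cdot Q.$$

By linear programming duality, for $Q\in\Sigma$ we have

$$\varphi(Q)=\min\Big\{cx:\ x\in\mathbb R_+^C,\ \sum_{k\in C}x_kp_k=Q\Big\}. \tag{7}$$

**Lemma 3.5** *Let $p_u,p_{u'}$ be linearly independent. If $Q\in\Gamma$ and $Q=xp_u+yp_{u'}$ with $x,y\ge2\sqrt n$, then $Q\in\Sigma$.*

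**Proof.** Let $d=|\det(p_u,p_{u'})|$. By (6), the sublattice generated by $p_u$ and $p_{u'}$ has index at most $d$ in $\Gamma$. Modulo this sublattice, $Q$ is therefore a sum of fewer than $d$ vectors $p_k$. By Cramer's rule, the coordinates of each $p_k$ in the basis $p_u,p_{u'}$ have absolute value at most $2\sqrt n/d$. Subtracting the sum from $Q$ leaves a nonnegative integer combination of $p_u$ and $p_{u'}$. ∎

The next proof adapts the argument of [7]. It uses the Steinitz lemma in the form proved in [13]: if finitely many vectors in the unit ball of a norm on $\mathbb R^d$ sum to zero, they can be ordered so that every partial sum has norm at most $d$.

**Lemma 3.6** *If $Q\in\Sigma$, then $f(Q_1)\le\varphi(Q)+\delta$.*

**Proof.** Let $x$ be an optimal solution of (7) with at most two nonzero entries. Among the integral feasible solutions of (7), let $y$ minimize $\|y-x\|_1$. Write $y-x=d+d'$, where $d$ is obtained by rounding each entry toward zero. Then $d'$ has at most two nonzero entries.

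Take $|d_k|$ copies of $\operatorname{sign}(d_k)p_k$ for each $k$, together with the at most two nonzero vectors $d'_kp_k$. These vectors sum to zero and lie in the box $W=[-n,n]\times[-n^{-1/2},n^{-1/2}]$. Order them so that all partial sums lie in $2W$.

The fractional vectors divide the others into at most three runs. Within a run, the partial sums are distinct. Otherwise a nonempty part of $d$ would represent zero, and subtracting it from $y$ would give an integral feasible solution closer to $x$. A run therefore contains at most $|\Gamma\cap4W|-1$ vectors.

The points of $\Gamma\cap4W$ are not collinear, and $4W$ has area $64\sqrt n$. Pick's theorem and (6) give $|\Gamma\cap4W|\le128\sqrt n+2$. Hence $\|y-x\|_1\le384\sqrt n+5\le H$, and $f(Q_1)\le cy\le cx+\delta$. ∎

### 3.3 Choosing the modulus

We call the second coordinate of a point of $D$ its *level*. The *slice* of $D$ at level $\gamma$ consists of the points $(\lambda,\gamma)$ with $\lambda^-(\gamma)\le\lambda\le\lambda^+(\gamma)$, where

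$$\lambda^+(\gamma)=\min_{k\in C,\,k>0}\frac{c_k-\gamma\theta_k}{k},\qquad\lambda^-(\gamma)=\max_{k\in C,\,k<0}\frac{c_k-\gamma\theta_k}{k}. \tag{8}$$

Items $u>0>u'$ that attain the minimum and the maximum are said to *bound* the slice. The width $w=\lambda^+-\lambda^-$ is a concave piecewise linear function on $\mathbb R$. The slice at level $0$ is $[-\sigma,0]\times\{0\}$, so $0\le w(0)<\zeta$ by (5).

Let $J$ be the maximal interval containing $0$ on which $0\le w\le\zeta$. Then $J\ne\mathbb R$. Otherwise $w$ would be constant, and $\lambda^+$ and $\lambda^-$ would be affine with the same slope. All ratios $\theta_k/k$ would then coincide, although $\Gamma$ has rank two.

A finite endpoint of $J$ is of one of two types:

- It is *narrow* if $w=0$ there and $D$ has no point beyond that level.
- It is *wide* if $w=\zeta$ there and $w>\zeta$ just beyond it.

If $J$ has two narrow endpoints, then $D$ is bounded, so the $p_k$ positively span the plane. A positive integer multiple of each $-p_k$ then lies in $\Sigma$, and hence so does $-p_k$. Thus

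$$\Sigma=\Gamma\quad\text{if $J$ has two narrow endpoints.} \tag{9}$$

The next proposition is the main step. It allows us to remove a multiple of the modulus from the cheap part of a solution at almost no loss.

**Proposition 3.7** *There exist $\mu\in[0,\sigma]$ and $v\in\Gamma$, with first coordinate $N\in[N_0,N_0+2n]$, that have the following property. Let $U\in\Sigma$, let $t$ be a nonzero integer, and put*

$$Q=U-tv,\qquad\beta=\varphi(U)+\mu tN.$$

*If $|Q_1|\le3R$ and $\beta\le1$, then $Q\in\Sigma$ and $\varphi(Q)\le\beta+6\delta$.*

**Proof.** In each case below we choose $v$ and a line $\Lambda$ perpendicular to $v$, both independent of $U$ and $t$. The line meets the slice at level $0$ in a point $g_0=(-\mu,0)$, which defines $\mu$. Thus $g\cdot v=-\mu N$ on $\Lambda$. We use three facts.

**(F1)** If $g\in D$ and $g-(s,0)\in\Lambda$, then $g\cdot Q=g\cdot U-t\,g\cdot v\le\beta-stN$.

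**(F2)** On a slice whose level lies in $J$, the value $g\cdot Q$ varies by at most $\zeta|Q_1|\le3\delta$. If $\Lambda$ meets this slice, then (F1) gives $g\cdot Q\le\beta+3\delta$ on the whole slice.

**(F3)** We have $-3\delta\le g_0\cdot Q\le\beta$, by (5) and (F1).

Changing the signs of all the $\theta_k$ reflects $J$, so it suffices to consider three cases.

*Case 1: $J=\{0\}$.* Both endpoints are narrow, so $\sigma=0$, $D=\{(0,0)\}$ and $\varphi=0$. Take $\mu=0$ and let $v$ be a suitable multiple of $p_a$. The claim follows from (9).

*Case 2: $J=(-\infty,\gamma_+]$.* As $w$ is bounded on $J$, it is constant for all sufficiently negative $\gamma$. By concavity it is nonincreasing, so $\gamma_+$ is narrow.

All sufficiently low slices are bounded by the same items $u,u'$, and $\theta_u/u=\theta_{u'}/u'$. Hence $|u'|p_u+up_{u'}=0$, which gives $-p_u\in\Sigma$. Let $v$ be a multiple of $p_u$ with first coordinate in $[N_0,N_0+n]$. Then $\pm v\in\Sigma$, and so $Q\in\Sigma$.

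Let $\Lambda$ pass through the point of $D$ at level $\gamma_+$. The right boundary of $D$ contains a downward half-line parallel to $\Lambda$. It follows that $\Lambda$ meets every nonempty slice. By (F2), $\varphi(Q)\le\beta+3\delta$.

*Case 3: $J=[\gamma_-,\gamma_+]$, with $\gamma_+>0$ and $\gamma_+\ge-\gamma_-$.* Put $\gamma_*=(1-\delta)\gamma_+$ and $w_*=w(\gamma_*)$. Let $g_-$, $g_*$ and $g_+$ be the midpoints of the slices at levels $\gamma_-$, $\gamma_*$ and $\gamma_+$. The line $\Lambda$ will pass through $g_-$.

**Choice of $v$.** Let $u,u'$ bound the slice at level $\gamma_*$.

Suppose first that $p_u$ and $p_{u'}$ are linearly dependent. Their two inequalities define a strip of horizontal width $w_*\le\zeta$ that contains $D$. In particular, neither endpoint of $J$ is wide. Let $v$ be a multiple of $p_u$ with first coordinate in $[N_0,N_0+n]$. Then $\Lambda$ stays in the strip, so it meets the slice at level $\gamma_*$.

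Now suppose that $p_u$ and $p_{u'}$ are independent. For $k\in\{u,u'\}$, the slack $c_k-g\cdot p_k$ lies in $[0,w_*n]$ on the slice at level $\gamma_*$. This slice contains the point $\alpha g_-+(1-\alpha)g_+$, where

$$\alpha=\frac{\delta\gamma_+}{\gamma_+-\gamma_-}\ge\frac\delta2.$$

The slack at $g_+$ is nonnegative, so the slack at $g_-$ is at most $2w_*n/\delta$. Therefore

$$|(g_*-g_-)\cdot p_k|\le2w_*n/\delta\qquad\text{for }k\in\{u,u'\}.$$

Take the real vector perpendicular to $g_*-g_-$ with first coordinate $N_0+n$. Express it in the basis $p_u,p_{u'}$, and round both coordinates to nearest integers to obtain $v\in\Gamma$. Then $N\in[N_0,N_0+2n]$ and

$$|(g_*-g_-)\cdot v|\le2w_*n/\delta\le w_*N/4.$$

So $\Lambda$ crosses level $\gamma_*$ within distance $w_*/4$ of $g_*$.

In both situations, convexity shows that $\Lambda$ meets every slice with level in $[\gamma_-,\gamma_*]$, including level $0$. By (F2),

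$$g\cdot Q\le\beta+3\delta\qquad\text{for all $g\in D$ with level in }[\gamma_-,\gamma_*]. \tag{10}$$

**Narrow endpoints.** If $\gamma_-$ is narrow, $D$ has no point below it. If $\gamma_+$ is narrow and $g\in D$ has level above $\gamma_*$, then (10) applies to $(1-\delta)g+\delta g_0$. With (F3), this gives $(1-\delta)\,g\cdot Q\le\beta+4\delta$. Since $\beta\le1$ and $\delta\le1/16$, we obtain $g\cdot Q\le\beta+6\delta$.

**Wide endpoints.** Consider a wide endpoint. Put $\bar\gamma=\gamma_-$ if it is the lower one, and $\bar\gamma=\gamma_*$ if it is the upper one. In either case $\bar\gamma\ne0$. The slice at level $\bar\gamma$ extends at least $\zeta/8$ to each side of $\Lambda$. For the lower endpoint this holds because $g_-\in\Lambda$. For the upper endpoint it holds because concavity gives $w_*\ge(1-\delta)\zeta\ge\zeta/2$.

Apply (F1) with $s=\operatorname{sign}(t)\,\zeta/8$. Some point of the slice has $g\cdot Q\le1-N_0\zeta/8=-2$. By (F2),

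$$g\cdot Q\le-2+3\delta\qquad\text{on the slice at level }\bar\gamma. \tag{11}$$

This bound is smaller than $g_0\cdot Q$. If $g\in D$ lies beyond level $\bar\gamma$, the segment from $g_0$ to $g$ crosses the slice, and so $g\cdot Q<g_0\cdot Q\le\beta$. All points of $D$ have now been covered, and $\varphi(Q)\le\beta+6\delta$.

**Membership in $\Sigma$.** By (9), we may assume that there is a wide endpoint. Define $\bar\gamma$ as above, and now let $u,u'$ bound the slice at level $\bar\gamma$. Put $e=p_u/u$ and $e'=p_{u'}/|u'|$, so that $e+e'=(0,\kappa)$ for some $\kappa$. The affine function

$$\bar w(\gamma)=c_u/u+c_{u'}/|u'|-\kappa\gamma$$

satisfies $\bar w\ge w$, with equality at $\bar\gamma$. Since $w$ exceeds $\zeta$ somewhere beyond $\bar\gamma$, we have

$$0\le\bar w(0)<\bar w(\bar\gamma)\le\zeta.$$

In particular $\kappa\ne0$, and we can write $Q=Q_1e+y(e+e')$ for some real $y$.

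Let $\bar g$ be the right endpoint of the slice at level $\bar\gamma$. Using $\mu\le\sigma\le c_{u'}/|u'|$, we get

$$(g_0-\bar g)\cdot e=-\mu-c_u/u\in[-\zeta,0],\qquad(g_0-\bar g)\cdot(e+e')=\bar w(\bar\gamma)-\bar w(0)\in(0,\zeta].$$

By (F3) and (11), $(g_0-\bar g)\cdot Q\ge2-6\delta\ge1+3\delta$. The term $Q_1e$ contributes at most $3\delta$ to this product. Hence $y\ge1/\zeta\ge16R$, and $y+Q_1\ge13R$. Both coordinates of $Q$ in the basis $p_u,p_{u'}$ are therefore at least $R/n\ge2\sqrt n$. Lemma 3.5 gives $Q\in\Sigma$. ∎

### 3.4 Proof of Theorem 3.1

If $IP(c)=LP(c)$, take $N=1$. Otherwise, normalize $c$. By Lemmas 2.4 and 3.4, we may assume (5) and alternative (ii). Take $v$, $N$ and $\mu$ from Proposition 3.7.

Let $z\in\mathbb Z_+^I$ satisfy $\ell(z)=r+tN$ and $cz+\mu tN<1$. Then $t\ne0$. All the numbers $c_k+\mu k$ are nonnegative, and for expensive items they are at least $(1-\delta)|k|/R$. Also,

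$$\sum_{k\in I}(c_k+\mu k)z_k=cz+\mu tN+\mu r\le1+\delta.$$

It follows that $|\ell(z'')|\le2R$.

Put $U=\sum_{k\in C}z_kp_k$ and $Q=U-tv$. Then $Q_1=r-\ell(z'')$, so $|Q_1|\le3R$. Moreover, $\beta=\varphi(U)+\mu tN\le cz'+\mu tN<1$. Proposition 3.7 and Lemma 3.6 give

$$1=f(r)\le cz''+f(Q_1)\le cz''+\beta+7\delta\le cz+\mu tN+7\delta.$$

By Observation 2.3, $GR_N(c)\ge1-7\delta\ge1-\varepsilon$. ∎

## 4 Groups of order $o(n^{3/2})$

We next show that the exponent $3/2$ cannot be lowered, even if all smaller groups are used at once and only a small fraction of the gap is to be closed.

**Theorem 4.1** *Let $0<\varepsilon<1$, $q=\lceil17/\varepsilon\rceil$, $n\ge320q^5$ and $0<r\le n$. There is an objective $c$ with $IP(c)>LP(c)$ such that, for every positive integer $N\le\big(n/(1280q^5)\big)^{3/2}$,*

$$GR_{\le N}(c)-LP(c)\ \le\ \varepsilon\,\big(IP(c)-LP(c)\big).$$

The construction uses three numbers that satisfy no short integer relation, although they necessarily satisfy one modulo each small $N$. We set up three points that narrowly fail to be cheap solutions. Every short modular relation repairs at least one of them.

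Let $m=\lfloor\sqrt{n/(320q^5)}\rfloor$ and $L=q^2m$, so that

$$320q^5m^2\le n\le1280q^5m^2. \tag{12}$$

By Bertrand's postulate, the interval $(4qL,32qL]$ contains three primes. Their product exceeds $64q^9m^3\ge r$. Hence one of them, say $A$, does not divide $r$. By (12), $A\le n/(10q^2m)$. Choose $B$ with $0<B<A$ and $2LB\equiv r\pmod A$, and put

$$a_1=A\lfloor n/(4A)\rfloor,\qquad a_2=a_1+A,\qquad a_3=a_1+B.$$

Then $n/5\le a_1\le n/4$, $a_1<a_3<a_2\le n$ and $a_1/A\ge2L$. For $x\in\mathbb Z^3$, let

$$\psi(x)=a_1x_1-a_2x_2+a_3x_3=a_1(x_1-x_2+x_3)-Ax_2+Bx_3.$$

**Lemma 4.2** *If $i\in\mathbb Z$ and $x\in\mathbb Z^3$ satisfy $ir+\psi(x)=0$, $|i|\le q$ and $\|x\|_\infty<2L$, then $i=0$ and $x=0$.*

**Proof.** Modulo $A$, the equation reads $B(2Li+x_3)\equiv0$. Since $|2Li+x_3|<A$, we have $2Li+x_3=0$, and so $i=x_3=0$. The equation becomes $(a_1/A)(x_1-x_2)=x_2$. As $|x_2|<a_1/A$, it follows that $x_1=x_2=0$. ∎

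**Proof of Theorem 4.1.** Define

$$T^1=(-1,\ m,\ m+2),\qquad T^2=(m,\ -1,\ -m),\qquad T^3=(qm+1,\ 0,\ -qm),$$

and put $\tau_i=r-\psi(T^i)$. Each $T^i$ satisfies $x_1-x_2+x_3=1$. Hence $|\psi(T^i)-a_1|\le Aqm<a_1$, so $0<\psi(T^i)<n$ and $|\tau_i|<n$. By Lemma 4.2, the $\tau_i$ are nonzero, distinct, and different from all $\pm a_j$. Define $c$ as follows.

| Item | $a_1,\ -a_2,\ a_3$ | $-a_3$ | $\tau_1,\ \tau_2,\ \tau_3$ | all others |
|---|---|---|---|---|
| Cost | $1$ | $q$ | $qm$ | $L$ |

We first show that $IP(c)\ge L$. Suppose an integer solution $z$ of (1) has $cz<L$. It uses only the seven named items, and the total number $j$ of its items $\tau_i$ is less than $q$. Put

$$y=(z_{a_1},\ z_{-a_2},\ z_{a_3}-z_{-a_3}),\qquad x=y-\sum_{i=1}^3z_{\tau_i}T^i.$$

Then $(j-1)r+\psi(x)=0$ and $\|x\|_\infty<L+(q-1)(qm+1)\le2L$. Lemma 4.2 gives $j=1$ and $y=T^i$ for some $i$. This is impossible for $i=1,2$, since $y_1,y_2\ge0$. For $i=3$ it requires at least $qm$ copies of $-a_3$, which cost $L$. This is a contradiction.

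We now construct one cheap point that belongs to every $G_N$ with $N\le m^3$. Let

$$\hat z=e_{\tau_1}+e_{\tau_2}+e_{\tau_3}+(qm+1)e_{a_1}+2m\,e_{-a_2}+(2m+2)e_{a_3}+2m\,e_{-a_3}.$$

Fix $N\le m^3$. By the pigeonhole principle on $\{0,\dots,m\}^3$, there is a nonzero $v\in\mathbb Z^3$ with $\|v\|_\infty\le m$ and $\psi(v)\equiv0\pmod N$. Let $v_i$ be its first nonzero coordinate, and assume $v_i>0$.

*Case $i=1$.* Take $y=T^1+v\in[0,m]\times[0,2m]\times[2,2m+2]$.

*Case $i=2$.* Take $y=T^2+v\in\{m\}\times[0,m]\times[-2m,0]$.

*Case $i=3$.* Add a multiple of $v$ to $T^3$ to obtain $y\in\{qm+1\}\times\{0\}\times[0,m]$.

In each case, take one copy of $\tau_i$, $y_1$ copies of $a_1$, $y_2$ copies of $-a_2$, and $|y_3|$ copies of $a_3$ or $-a_3$ according to the sign of $y_3$. These items sum to $r+\psi(y-T^i)\equiv r\pmod N$. They form a point of $S_N$ that is at most $\hat z$. Hence every $z\ge\hat z$ lies in $conv(S_N)$.

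Since $q\ge17$, we have $c\hat z=6qm+4m+3\le7qm$ and

$$|\ell(\hat z)-r|\le n(\|\hat z\|_1+1)\le2qmn.$$

As $a_1,a_2\ge n/5$, we can make $\ell$ equal to $r$ by increasing the coordinate of $a_1$ or of $-a_2$ by a real amount at most $10qm$. The resulting point lies in $G_{\le m^3}$ and costs at most $17qm\le\varepsilon L$.

Therefore $0\le LP(c)\le GR_{\le m^3}(c)\le\varepsilon\,IP(c)$, which implies the stated inequality for $N\le m^3$. Finally, $m^3\ge(n/(1280q^5))^{3/2}$ by (12). ∎

The corner polyhedron obtained from (1) by dropping the constraint $z_k\ge0$ contains $G_{|k|}$. Taking $\varepsilon$ to be a suitable constant times $n^{-1/15}$ gives the following.

**Corollary 4.3** *For large $n$ and every $0<r\le n$, there is an objective for which the intersection of $LK(n,r)$ with all the corner polyhedra closes only a fraction $O(n^{-1/15})$ of the integrality gap.*

## 5 Exact description of $K(n,r)$ by group cuts

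Closing the whole gap requires larger groups than closing any fixed fraction of it.

**Theorem 5.1** *Let $0<r\le n$.*

*(i) Every facet of $K(n,r)$ is defined by a nonnegativity constraint or by a group cut of order less than $4n^2$.*

*(ii) If $n\ge10^5$, then $G_{\le N}\ne K(n,r)$ for every positive integer $N\le10^{-10}n^2$.*

### 5.1 The upper bound

**Proof of Theorem 5.1(i).** We first show that every objective $c$ has $GR_N(c)=IP(c)$ for some $N<4n^2$. We may assume that $c$ is normalized.

We recall Gomory's periodicity argument [11]. Among the cheapest nonnegative integer solutions of $\ell(z)\equiv s\pmod a$, one with the fewest items has fewer than $a$ items. If $s\ge n(a-1)$, it can be completed to a solution of $\ell(z)=s$ with copies of $a$. Thus $f(s)$ depends only on $s\bmod a$ for $s\ge n(a-1)$. The same argument, with costs $c_k+\sigma k$ and the item $-b$, shows that $f(s)+\sigma s$ depends only on $s\bmod b$ for $s\le-n(b-1)$.

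Let $M$ be a multiple of $ab$ in $[n^2,2n^2)$, and put $N=2M$ and $\mu=\sigma/2$. Adding copies of $-b$ or of $a$ shows that $f(r+M)\ge1-\sigma M$ and $f(r-M)\ge1$. For $t\ge1$ we obtain

$$f(r+tN)=f(r+M)\ge1-\mu tN,\qquad f(r-tN)=f(r-M)+\sigma(tN-M)\ge1+\mu tN.$$

By Observation 2.3, $GR_N(c)=1$.

Now let $F$ be a facet of $K(n,r)$, and recall from [6, Lemma 2.1] that $K(n,r)$ spans the hyperplane $\ell(z)=r$. By the above, an inequality defining $F$ is valid for some $G_N$ with $N<4n^2$. A relative interior point of $F$ therefore lies on the relative boundary of $G_N$. By Lemma 2.1, a nonnegativity constraint or a group cut of order $N$ is tight at this point, and hence on all of $F$. It is not tight on all of $K(n,r)$, since the all-ones vector is a ray. So it defines $F$. ∎

In particular, a facet-defining inequality that does not come from a nonnegativity constraint has coefficients $\alpha\pi_{k\bmod N}+\lambda k$, where $\alpha>0$, $N<4n^2$ and $\pi$ is a facet of $P(N,r)$. Its facet-interpolated function, in the sense of [6, Section 8], is thus a linear function plus a positive multiple of a periodic interpolated function of Gomory and Johnson [12].

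### 5.2 The lower bound

We construct a face of $K(n,r)$ that forces a certain ratio of cut coefficients to equal a large number $M$. This ratio turns out to be incompatible with every modulus below $M^2$. In this subsection, $a$ and $b$ denote newly chosen items.

Let $n\ge10^5$. The interval $(n/40,n/10]$ contains two primes whose product exceeds $n$. Let $b$ be one that does not divide $r$. Put $\rho=\lfloor b/4\rfloor$, and choose $a\in(b,2b)$ with $3\rho a\equiv r\pmod b$. Let $M=4^\nu$ be the largest power of 4 with $48M\le\rho$. Then $M\ge4$ and $M>10^{-5}n$.

Put $d_j=(-2)^j$ for $0\le j\le2\nu+2$. The last three values are $M$, $-2M$ and $4M$, and the others lie in $[-M/2,M/4]$.

We assign to certain items a *class* $s$ and an *offset* $o$, in such a way that the item is congruent to $(s\rho+o)a$ modulo $b$. Where the following table gives an interval, this congruence determines the item uniquely.

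| Item | Value or range | Class | Offset | $\bar c$ |
|---|---|---|---|---|
| $a$ | | $0$ | $1$ | $1$ |
| $-a$ | | $0$ | $-1$ | $3M-1$ |
| $b$ | | $0$ | $0$ | $3$ |
| $-b$ | | $0$ | $0$ | $0$ |
| $u_j$ | $(n-2b,\ n-b]$ | $1$ | $d_j$ | $0$ |
| $w_1$ | $r-u_0-b$ | $2$ | $-1$ | $-3$ |
| $w_2$ | $(n-2b,\ n-b]$ | $2$ | $1-4M$ | $-(3M-1)$ |
| $w_3$ | $(r-u_{2\nu+1}-b,\ r-u_{2\nu+1}]$ | $2$ | $3M$ | $-M(3M-1)-3M'$ |

Here $M'=(r-u_{2\nu+1}-w_3+Ma)/b$, which is an integer with $M\le M'\le2M$. All these numbers lie in $[-n,n]$. Apart from $\pm b$, their residues modulo $b$ are distinct and nonzero, so they are distinct items. For the items in the table, set

$$c_k=12M^2\cdot\text{class}(k)+M\cdot\text{offset}(k)+\bar c_k.$$

For all other items, set $c_k=36M^2$.

**Lemma 5.2** *The inequality $cz\ge36M^2$ is valid for $K(n,r)$.*

**Proof.** All costs are nonnegative. Moreover, $c_{\pm a}\ge M$, $c_{u_j}\ge9M^2$ and $c_{w_i}\ge18M^2$.

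Suppose an integer solution has $cz<36M^2$. It uses only items from the table, its total class $s$ is at most 3, and it contains fewer than $36M$ items $\pm a$. Its total offset $o$ therefore satisfies $|o|<36M+12M\le\rho$.

The equation $\ell(z)=r$ gives $(s-3)\rho+o\equiv0\pmod b$. Since $4\rho\le b$, this forces $s=3$ and $o=0$. Thus $cz=36M^2+\bar cz$, and it remains to show that $\bar cz\ge0$.

This is clear if no $w_i$ occurs. Otherwise $z$ contains exactly one $w_i$ and exactly one $u_j$. The condition $o=0$ then determines $\Delta=z_a-z_{-a}$.

*Case $w_1$.* Here $\Delta=1-d_j$. If $j\ge1$, then $|\Delta|\ge3$. If $j=0$, then $\Delta=0$ and the equation forces $z_b\ge1$. Either way, the items $\pm a,\pm b$ contribute at least 3 to $\bar cz$.

*Case $w_2$.* Here $\Delta=4M-1-d_j$, which is either $-1$ or at least $3M-1$. The items $\pm a$ contribute at least $3M-1$.

*Case $w_3$.* Here $\Delta=-3M-d_j$. If $j=2\nu+1$, then $\Delta=-M$ and $z_b-z_{-b}=M'$, so the contribution is at least $M(3M-1)+3M'$. Otherwise $\Delta\le-2M$, and the contribution is at least $2M(3M-1)\ge M(3M-1)+3M'$.

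In every case $\bar cz\ge0$, a contradiction. ∎

Consider the following multisets of items.

- (Z1) $u_j,\ u_j,\ u_{j+1}$, for each $0\le j\le2\nu+1$.
- (Z2) $u_0,\ w_1,\ b$.
- (Z3) $u_1,\ w_1$ and three copies of $a$.
- (Z4) $u_{2\nu+2},\ w_2,\ -a$.
- (Z5) $u_{2\nu},\ w_2$ and $3M-1$ copies of $a$.
- (Z6) $u_{2\nu+1},\ w_3$, $M$ copies of $-a$ and $M'$ copies of $b$.

Each has total class 3, total offset 0 and $\bar c$-value 0. Each has sum at least $r$, by the ranges in the table and the inequalities $b<a<2b\le n/5$. Adding copies of $-b$ therefore turns each into an integer point of $K(n,r)$ with $cz=36M^2$. Let $Z$ be the set of these points. The point obtained from (Z5) contains at least $M$ copies of $-b$, since $u_{2\nu}+w_2\ge r$ and $a>b$.

**Lemma 5.3** *Let $N<M^2$. If $\eta z\ge\eta_0$ is valid for $S_N$ and tight at every point of $Z$, then $\eta_b+\eta_{-b}=0$.*

**Proof.** Add a multiple of the equation $\ell(z)=r$ to obtain $\eta'z\ge\eta'_0$ with $\eta'_{-b}=0$. This preserves tightness on $Z$ and all the sums $\eta_k+\eta_{-k}$.

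By (Z1), there is a number $\lambda$ such that $\eta'_{u_j}=\eta'_0/3+\lambda d_j$ for all $j$. Comparing (Z2) with (Z3) gives $\eta'_b=3(\eta'_a-\lambda)$. Comparing (Z4) with (Z5) gives $\eta'_a+\eta'_{-a}=3M(\eta'_a-\lambda)$. Hence

$$\eta_a+\eta_{-a}=M(\eta_b+\eta_{-b}). \tag{13}$$

Since $N<M^2$, the pigeonhole principle gives integers $(i,j)\ne(0,0)$ with $|i|,|j|<M$ and $ia-jb\equiv0\pmod N$. Adding either of the vectors $\pm(ie_a+je_{-b})$ to the point obtained from (Z5) gives a point of $S_N$. Therefore $i\eta_a+j\eta_{-b}=0$. In the same way, (Z6) gives $i\eta_{-a}+j\eta_b=0$.

Adding these two equations and using (13), we obtain $(iM+j)(\eta_b+\eta_{-b})=0$. The first factor is nonzero. ∎

**Proof of Theorem 5.1(ii).** Let $z^0$ be the average of the points of $Z$. Its coordinates $z^0_b$ and $z^0_{-b}$ are positive. For small $\xi>0$, the point $z^\xi=z^0-\xi(e_b+e_{-b})$ therefore lies in $LK(n,r)$.

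There are finitely many group cuts of order less than $M^2$. Those that are strict at $z^0$ hold at $z^\xi$ for small $\xi$. Those that are tight at $z^0$ are tight on all of $Z$, and by Lemma 5.3 they remain tight at $z^\xi$. So $z^\xi\in G_N$ for all $N<M^2$.

However, $cz^\xi=36M^2-3\xi$, so $z^\xi\notin K(n,r)$ by Lemma 5.2. As $M^2>10^{-10}n^2$, the result follows. ∎

## 6 Conclusion

For $0<r\le n$, cyclic group cuts can replace the facets of the Master Equality Polyhedron, but only if the groups are considerably larger than the coefficients. Closing any fixed fraction of the gap strictly between 0 and 1, for all objectives, takes orders up to $\Theta(n^{3/2})$. Describing the polyhedron exactly takes orders up to $\Theta(n^2)$.

We have not determined the best dependence on $\varepsilon$ in Theorems 3.1 and 4.1, or how quickly the remaining gap decreases as the order grows from $n^{3/2}$ to $n^2$. It would also be interesting to find the approximation threshold when $r$ is much larger than $n$, or when there are several equations.
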